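\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\imp}{\Rightarrow}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\BarP}{\mathit{Bar}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\leaf}{\mathit{leaf}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\N}{\mathbb{N}}

\title{A Constructive Barr Theorem for\\ Higher-Order Logic with Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuroda's translation makes classical proofs intuitionistic, but it alters their statements and it does not eliminate extensionality or choice. We show that excluded middle, extensionality and Hilbert's choice operator can all be removed from a proof in higher-order logic with natural numbers, with no change to its statement, when that statement is a \emph{Barr sentence}. These sentences extend geometric sequents, over arbitrary inhabited sorts, with finitary inductive definitions and with accessibility, bar and cover predicates. The same transfer holds from ZFC to IZF. For implications between \emph{positive} sentences, which allow any alternation of quantifiers, we characterize intuitionistic provability exactly: it is classical provability, with choice, of a version with geometrically defined witnesses. We also prove in IZF that classical higher-order reasoning with choice is conservative over every infinitary geometric theory. As an application, IZF proves the labelled graph minor theorem in inductive form, with no decidability assumption.
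\end{abstract}

\section{Introduction}

The logic of \textsc{HOL Light} is higher-order logic with excluded middle, extensionality and Hilbert's operator $\varepsilon$. None of these is built into \textsc{Rocq} (formerly \textsc{Coq}), and libraries imported from \textsc{HOL Light} currently depend on extensionality and choice as axioms~\cite{BG}. With the aim of making such imports intuitionistic, Traversi\'e~\cite{T1} adapted Kuroda's translation to the $\lambda\Pi$-calculus modulo theory and to \textsc{Dedukti}, following Brown and Rizkallah~\cite{BR14}. Two difficulties remain. Extensionality and choice reappear in the target as translated axioms. Moreover, the translated theorem is often not the one that a constructive user needs. For example, the translation of ``$x$ is accessible'' does not support recursion on $x$. One would like to know which classical theorems can be imported in such a way that:
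\begin{enumerate}[label=(\roman*)]
\item the intuitionistic proof assumes no extensionality and no choice,
\item the statement is unchanged.
\end{enumerate}

Two classical results point to an answer. Friedman's translation~\cite{F78} removes excluded middle from proofs of $\Pi^0_2$ sentences. Barr's theorem~\cite{Barr} is commonly read as saying that excluded middle and choice can be removed from proofs of geometric sequents about arbitrary structures. The part about excluded middle has a constructive proof~\cite{R16}. The usual proof of the part about choice, however, uses choice itself. It gives validity in Grothendieck toposes over a classical universe, which is weaker than an axiom-free proof. Rathjen~\cite{R16} lowered the metatheory to ZF. Blechschmidt~\cite[footnote 1]{Bl} records that the strength of the theorem over constructive set theory had not been determined, and that it was open whether it implies excluded middle.

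\paragraph{Contribution.} We work with a finite signature, inhabited sorts and natural numbers. We define the class of Barr sentences, in which hypotheses and conclusions may assert that a geometrically defined relation is well-founded or almost full, or that a ring is Noetherian, in the inductive sense used in type theory. We prove the following.
\begin{itemize}
\item Every classically provable Barr sentence can be imported with properties (i) and (ii) (Theorem~\ref{thm:main}).
\item An implication between positive sentences is provable intuitionistically if and only if classical logic with choice proves that its witnesses can be defined by geometric formulas (Theorem~\ref{thm:char}).
\item ZFC is conservative over IZF for Barr sentences (Theorem~\ref{thm:set}).
\item IZF proves Barr's theorem with choice, read as a conservativity statement for infinitary geometric theories over arbitrary relational signatures (Theorem~\ref{thm:inf}). In this form, it therefore does not imply excluded middle.
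\end{itemize}
We do not claim the stronger, topos-theoretic form of Barr's theorem, which asks for a cover satisfying choice. Choice will only hold in an inner model of our covers.

\paragraph{Outline of the paper.} Section~\ref{sec:logic} introduces the logics and the classes of formulas. Section~\ref{sec:transfer} proves the transfer theorem, and Section~\ref{sec:char} proves the characterization. Section~\ref{sec:set} treats set theory and gives applications.

\section{Higher-Order Logic and Barr Sentences}
\label{sec:logic}

This section fixes the source and target logics, recalls two standard interpretations, and defines the statements that we transfer.

\subsection{Higher-Order Logic}

Let $\Sigma$ be a finite many-sorted first-order signature containing a sort $\iota$ with zero and successor. Simple types are generated from the sorts of $\Sigma$ and the type $o$ of propositions. We write $\vdash_i$ for intuitionistic natural deduction over the simply typed $\lambda$-calculus, with $\beta$-conversion and equality, as in~\cite{T2}, together with Peano's axioms for $\iota$. As usual in higher-order logic, all sorts are inhabited. There is no extensionality and no choice, not even unique choice. Derivations can be written in the encoding of~\cite{T1}, or in \textsc{Rocq} without axioms.

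We write $\vdash_c$ for the extension by excluded middle, propositional and functional extensionality, and operators $\varepsilon_\sigma : (\sigma\to o)\to\sigma$ satisfying $p\,x \imp p\,(\varepsilon_\sigma\,p)$. This is the logic of \textsc{HOL Light}, once type variables are read as sorts and definitions are unfolded~\cite{KP}. The symbols of $\Sigma$, the connectives, the quantifiers, equality and $\varepsilon$ are always taken to be fully applied, after $\eta$-expansion if necessary.

An argument is \emph{constructive} if it holds in the internal logic of an elementary topos with a natural numbers object. It may use subsets, quotients, power sets, finite lists and finite trees. It is \emph{classical without choice} if it also uses excluded middle. In a structure, $\iota$ is always interpreted by $\N$. A formula is \emph{second-order} if its variables range over sorts and over predicates on sorts.

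\begin{fact}[\cite{HJP}]
\label{fact:tripos}
If a second-order sentence $\varphi$ is proved constructively for all structures with inhabited sorts, then $\vdash_i\varphi$.
\end{fact}

This is the tripos-to-topos construction applied to $\vdash_i$. Objects are types with partial equivalence relations. Each sort carries its equality, predicates carry pointwise equivalence, and $\iota$ is a natural numbers object. A second-order sentence is thus interpreted by a sentence equivalent to itself.

For a complete Boolean algebra $B$ and a proposition $\varphi$, let $e(\varphi) = \bigvee\{1 \mid \varphi\}$. We have $e(\varphi)\le u$ if and only if $\varphi$ implies $u=1$. The map $e$ preserves finite meets and arbitrary joins. We allow $0=1$ in $B$.

\begin{fact}[\cite{FS}]
\label{fact:bool}
Constructively, the $B$-valued sets form a model of classical reasoning without choice. Each structure $\A$ gives a constant $B$-valued structure $\check\A$, and $\check\N$ is the natural numbers object. In $\check\A$, an atomic formula $\alpha$ of $\Sigma$, equations included, has value $\den{\alpha}=e(\alpha)$. Quantifiers over a sort $A$ are meets and joins over $A$. Quantifiers over predicates on $A_1\times\dots\times A_n$ are meets and joins over all maps $A_1\times\dots\times A_n\to B$.
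\end{fact}

\subsection{Barr Sentences}

From now on, $x$ ranges over a sort and $X$ over predicates on sorts. When $X$ occurs only strictly positively in $\theta$, the least fixed point is defined as usual:
\[
(\mu X\bar x.\,\theta)\,\bar t \;:=\; \forall X.\ (\forall \bar x.\ \theta\imp X\bar x)\imp X\bar t .
\]

\begin{definition}[Geometric formulas]
With $\alpha$ ranging over first-order atomic formulas,
\[
G ::= \alpha \mid X\bar t \mid \top \mid \bot \mid G\wedge G \mid G\vee G \mid \exists x.\,G \mid (\mu X\bar x.\,G)\,\bar t .
\]
\end{definition}

Except inside proofs by induction, geometric formulas have no free predicate variables.

\begin{definition}[Sites and cover formulas]
A \emph{site} consists of a preorder $(S,\le)$, a set $K$, and relations $\cov\subseteq S\times K$ and $\mem\subseteq K\times S$. Its predicate of \emph{null} elements is
\[
\Null := \mu X a.\ \exists b,k.\ a\le b\wedge \cov(b,k)\wedge
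\forall c,d.\ \big(c\le a\wedge c\le d\wedge \mem(k,d)\big)\imp X c .
\]
A \emph{cover formula} is a formula $\Null(\bar t)$ in which $S$ and $K$ are products of sorts, $\cov$ and $\mem$ are geometric, and $\le$ is the reflexive and transitive closure of a geometric relation. These formulas may have individual parameters.
\end{definition}

We read $\cov(b,k)$ as saying that $b$ is covered by the family $\{d\mid\mem(k,d)\}$. Then $\Null(a)$ says that $a$ is covered by the empty family in the generated formal topology~\cite{CSSV}. To say that $a$ is covered by $U$, one gives an empty cover to each element of $U$. The relation $\le$ is geometric. The predicate $\Null$ is downward closed, since witnesses $b,k$ for $a$ also serve for every $a'\le a$.

\begin{definition}[Positive formulas and Barr formulas]
With $C$ ranging over cover formulas,
\begin{align*}
&\text{Positive formulas} & P &::= G \mid C \mid P\wedge P \mid P\vee P \mid \exists x.\,P \mid \forall x.\,P \mid G\imp P\\
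&\text{Barr formulas} & \varphi &::= G \mid C \mid \varphi\wedge\varphi \mid \forall x.\,\varphi \mid P\imp\varphi
\end{align*}
\end{definition}

A geometric formula $G$ is equivalent to a cover formula: take $S=K=\N$, with $\cov := G$ and $\mem:=\bot$. Hence every Barr sentence is intuitionistically equivalent to a finite conjunction of sentences
\begin{equation}
\label{eq:nf}
\forall\bar x.\ P\imp\Null(\bar t).
\end{equation}

\begin{example}[Accessibility and bars]
\label{ex:bar}
Let $R$ and $U$ be geometric, and suppose that $U(a)\wedge R(c,a)$ implies $U(c)$. Then
\[
\BarP := \mu X a.\ U(a)\vee\forall c.\ R(c,a)\imp Xc
\]
is intuitionistically equivalent to a cover formula. For $U=\bot$ it is the accessibility predicate of $R$.

Indeed, let $\le$ be generated by $R$. Cover each $b$ by $\{d\mid R(d,b)\}$, and each $b\in U$ by the empty family, tagging the two kinds of covers with $0$ and $1$. Then $\BarP\subseteq\Null$ by induction and downward closure. For the converse, consider an induction step with $a\le b$. If the cover is of the second kind, then $U(a)$ holds. If it is of the first kind, then either $a=b$ and the induction hypothesis applies to all predecessors of $a$, or $a\le d$ for a predecessor $d$ of $b$ and it applies to $a$ itself.
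\end{example}

\begin{example}[Finite trees]
\label{ex:tree}
Add a sort of trees, with constructors $\nil$, pairing $\langle u,v\rangle$, and $\leaf(x)$ for each sort of $\Sigma$. Let $\Tree$ state that the constructors are injective with disjoint ranges, and that every tree lies in the least predicate closed under them. This is a positive sentence. Lists, finite graphs and syntax can be coded by trees. Relations on them are geometric when they are given by finitary inductive rules with geometric premises.
\end{example}

\section{Transferring Classical Proofs}
\label{sec:transfer}

We first remove choice, under the assumption that the sorts are well-ordered. We then build a Boolean algebra over which this assumption is true and the conclusion is false. The classical proof makes that algebra trivial, and its triviality yields the conclusion.

\subsection{Removing Choice}

The first lemma is a variant of G\"odel's argument with constructible sets, in the style of the ramified hierarchy. It stays within higher-order logic.

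\begin{lemma}
\label{lem:choice}
Let $\varphi$ be a Barr sentence with $\vdash_c\varphi$. It is provable classically without choice that $\varphi$ holds in every structure whose sorts are inhabited and well-orderable.
\end{lemma}

\begin{proof}
Fix a derivation in which each conversion is broken into single $\beta$-steps. For each fixed point $\mu X\bar x.\,\theta$ in $\varphi$, with free individual and predicate variables $\bar z$, add an operator $m_\theta(\bar z,\bar x)$ of type $o$. Form a finite list of terms, each placed after its subterms, that contains the terms of the derivation and the terms $\lambda\bar x.\,m_\theta(\bar z,\bar x)$. For each type $\sigma$ involved, place a term $\lambda\bar x.\,y$ of type $\sigma$ before all terms containing $\varepsilon$, where $y$ is a free variable of base type. Only the finitely many types involved, and their components, are considered below.

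Fix a structure and well-orders of its sorts. Let $U_\sigma$ be the given set when $\sigma$ is a sort, and put
\[
U_o=\{0,1\},\qquad U_{\sigma\to\tau}=\mathcal P(U_\sigma\times U_\tau).
\]
A \emph{stage} $M$ gives, for each function type $\sigma$, a subset $M_\sigma\subseteq U_\sigma$ with a well-order. It determines well-ordered domains $D_\sigma$. At base types $D_\sigma=U_\sigma$, and $D_{\sigma\to\tau}$ consists of the members of $M_{\sigma\to\tau}$ that are graphs of total functions $D_\sigma\to D_\tau$.

At each stage, terms have a partial denotation under environments with values in these domains.
\begin{itemize}
\item Application, the connectives, equality and the symbols of $\Sigma$ have their usual meaning. Quantifiers range over $D_\sigma$.
\item $\varepsilon_\sigma\,p$ is the least element of $D_\sigma$ satisfying $p$. If there is none, it is the least element of $D_\sigma$.
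\item $m_\theta(\bar z,\bar x)$ is the truth value of $(\mu X\bar x.\,\theta)\,\bar x$ in the given structure, with full power sets. This makes sense because the values of predicate variables are actual predicates on the sorts.
\item $\lambda x.\,t$ denotes the graph of $d\mapsto\den{t}_{x\mapsto d}$, provided that all these values are defined and the graph belongs to $M$.
\end{itemize}

Suppose that some listed term is undefined under some environment. Take the first such term, and then the lexicographically least such environment for its free variables. Its proper subterms are always defined. It is not of the form $\varepsilon_\sigma\,p$, because the earlier term $\lambda\bar x.\,y$ shows that $D_\sigma$ is inhabited. So it is an abstraction whose graph is missing from $M$. Let $M^+$ be obtained by adding this graph at the top of the relevant well-order. If all listed terms are always defined, let $M^+=M$.

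Order the stages by end-extension. Every chain has a least upper bound, and $M\le M^+$. The Bourbaki--Witt theorem, whose proof uses neither choice nor replacement, gives a stage with $M^+=M$. At this stage all listed terms are always defined, so the substitution lemma holds for the $\beta$-steps of the derivation. Extensionality holds because $D_o=\{0,1\}$ and the function domains consist of functions. The axioms for $\varepsilon$ and Peano's axioms hold by construction. By induction on the derivation, $\varphi$ denotes $1$.

Finally, each subformula of $\varphi$ denotes its truth value in the given structure, by induction on the subformula. Only $\mu X\bar x.\,\theta$ needs attention. By the induction hypothesis, a predicate in the domain is closed under $\theta$ in the sense of $M$ exactly when it is really closed. The real least closed predicate is in the domain, as the value of $\lambda\bar x.\,m_\theta(\bar z,\bar x)$. It is therefore the intersection of the closed predicates in the domain.
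\end{proof}

\subsection{Removing Excluded Middle}

The arguments of this subsection are constructive.

\begin{lemma}[Preservation]
\label{lem:pres}
Let $\A$ be a structure and $B$ a complete Boolean algebra. For all parameters in $\A$:
\begin{enumerate}[label=(\alph*)]
\item $\den{G}=e(G)$ for every geometric formula $G$;
\item if a positive formula $P$ holds in $\A$, then $\den{P}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We allow free predicate variables. Each is given both an ordinary predicate $X$ and a $B$-valued predicate $X^B$.

First suppose that $X^B(\bar a)\le e(X\bar a)$ for all $X$ and $\bar a$. We show $\den G\le e(G)$ by induction. The first-order cases hold because $e$ preserves finite meets and all joins. For $\mu X\bar x.\,\theta$, let $L$ be the least fixed point in $\A$, and put $L^B(\bar a)=e(L\bar a)$. The induction hypothesis gives
\[
\den{\theta(L^B,\bar a)}\le e(\theta(L,\bar a))\le L^B(\bar a).
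\]
So $L^B$ is closed, and the $B$-valued least fixed point lies below it.

Next suppose that $X\bar a$ implies $X^B(\bar a)=1$. Consider the formulas built from atoms by $\top,\bot,\wedge,\vee,\exists,\forall,\mu$ and by implications whose antecedent is geometric with no free predicate variable. They include all positive formulas. We show by induction that the true ones have value $1$. Two cases are not immediate.
\begin{itemize}
\item If $G\imp\theta$ holds, then $G$ implies $\den\theta=1$. Hence $\den G\le e(G)\le\den\theta$.
\item For $\mu X\bar x.\,\theta$, let $Y^B$ be the $B$-valued least fixed point, and let $Y=\{\bar a\mid Y^B(\bar a)=1\}$. If $\theta(Y,\bar a)$ holds, then $\den{\theta(Y^B,\bar a)}=1$ by the induction hypothesis, so $\bar a\in Y$. Thus $Y$ contains the least fixed point in $\A$.
\end{itemize}
This proves (b). It also proves $e(G)\le\den G$, which completes (a).
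\end{proof}

We now apply a double-negation translation in which falsity is replaced by the goal. It is performed over forcing conditions that enumerate a given set.

\begin{lemma}[Generic counterexample]
\label{lem:generic}
Given a site, an element $a_0\in S$ and a set $A$, there are a complete Boolean algebra $B$ and a monotone map $F:S\to B$ with $F(a_0)=1$ such that:
\begin{enumerate}[label=(\alph*)]
\item with value $1$, there is a partial surjection from $\check\N$ onto $\check A$;
\item if $a\le b$ and $\cov(b,k)$, then
$F(a)\le\bigvee\{F(c)\mid \exists d.\ c\le a\wedge c\le d\wedge\mem(k,d)\}$;
\item in the constant $B$-valued site, $\den{\Null(a_0)}=0$;
\item if $0=1$ in $B$, then $\Null(a_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{condition} is a pair $p=(l_p,a_p)$, where $l_p$ is a finite list of elements of $A$ and $a_p\le a_0$. Put $q\le p$ when $l_q$ extends $l_p$ and $a_q\le a_p$. The downward closed sets of conditions form a complete Heyting algebra, which contains
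\[
Z=\{p\mid\Null(a_p)\}.
\]
Let $jV=(V\to Z)\to Z$. The fixed points of $j$ form a complete Boolean algebra $B$ with least element $Z$. As a map into $B$, $j$ preserves finite meets and all joins. We have $jV\le jW$ if and only if $V\cap(W\to Z)\subseteq Z$, that is,
\begin{equation}
\label{eq:dense}
\text{for every $p\in V$: if all $q\le p$ in $W$ lie in $Z$, then $p\in Z$.}
\end{equation}
Put $F(a)=j\{p\mid a_p\le a\}$. This map is monotone, and $F(a_0)=1$.

(a) Let $g(n,x)=j\{p\mid l_p\text{ has an $n$-th entry, equal to }x\}$. Then $g(n,x)\wedge g(n,y)\le e(x=y)$, so $g$ is a partial function. Given $x$ and $p$, appending $x$ to $l_p$ gives a condition $q\le p$, and $q\in Z$ implies $p\in Z$. By~\eqref{eq:dense}, $\bigvee_n g(n,x)=1$.

(b) The right-hand side is $jW$, where
\[
W=\{q\mid\exists d.\ a_q\le a\wedge a_q\le d\wedge\mem(k,d)\}.
\]
Let $a_p\le a$, and suppose that all $q\le p$ in $W$ lie in $Z$. Whenever $c\le a_p$, $c\le d$ and $\mem(k,d)$, the condition $(l_p,c)$ is such a $q$, so $\Null(c)$ holds. Since $a_p\le b$ and $\cov(b,k)$, we get $\Null(a_p)$. We conclude by~\eqref{eq:dense}.

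(c) By (b), the following has value $1$: whenever $F(a)$, $a\le b$ and $\cov(b,k)$, there are $c,d$ with $F(c)$, $c\le a$, $c\le d$ and $\mem(k,d)$. So the complement of $F$ is closed under the rule defining $\Null$. Hence $\den{\Null(a_0)}\le\neg F(a_0)=0$.

(d) If $0=1$, every condition lies in $Z$. In particular the empty list paired with $a_0$ does.
\end{proof}

\subsection{Conservativity}

\begin{theorem}[Transfer]
\label{thm:main}
For every Barr sentence $\varphi$, if $\vdash_c\varphi$ then $\vdash_i\varphi$.
\end{theorem}

\begin{proof}
We may assume that $\varphi$ has the form~\eqref{eq:nf}. By Fact~\ref{fact:tripos}, it suffices to argue constructively about a structure $\A$ with inhabited sorts. Fix values of $\bar x$ satisfying $P$. They determine a site, and a value $a_0$ of $\bar t$. Apply Lemma~\ref{lem:generic}, taking for $A$ the disjoint union of the sorts.

We reason in the $B$-valued sets, where excluded middle holds. Each sort of $\check\A$ injects into $\check\N$, by sending an element to its least index. So the sorts are well-orderable, and they are inhabited. Lemma~\ref{lem:choice} gives $\den\varphi=1$, and Lemma~\ref{lem:pres}(b) gives $\den P=1$. Therefore $\den{\Null(a_0)}=1$.

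By Lemma~\ref{lem:pres}(a), the site defined in $\check\A$ is the constant $B$-valued site. Lemma~\ref{lem:generic}(c) now shows that $0=1$ in $B$, and Lemma~\ref{lem:generic}(d) gives $\Null(a_0)$.
\end{proof}

Only the statement is restricted. The classical proof may use objects of any type, Zorn's lemma, ultrafilters or minimal bad sequences. No relation is assumed to be decidable.

\begin{example}[Limits of the grammar]
The following sentences are classically provable:
\[
p\vee(p\imp\bot),\qquad \exists x\forall y.\ Ry\imp Rx,\qquad
\big(((\forall x.\,Rx)\imp p)\wedge\forall x.\,(Rx\vee p)\big)\imp p .
\]
Each fails in a two-node Kripke model with domains $\{0\}\subseteq\{0,1\}$ and with $p$ true only at the upper node. For the second, let $R$ hold only of $1$. For the third, let $R$ hold only of $0$. So Barr formulas cannot be closed under $\vee$ or $\exists$, and the antecedents in positive formulas cannot be closed under $\forall$.
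\end{example}

\section{Characterizing Intuitionistic Provability}
\label{sec:char}

We now allow any positive sentence as a conclusion. Classical provability is then no longer sufficient, and we identify exactly what has to be added.

\subsection{Witnesses}

\begin{definition}[Witness form]
Let $P$ be a positive sentence, parsed according to its grammar. For each node $R$ of the parse tree, take a new relation symbol $W_R$ whose arguments are the variables in scope. The sentence $P^\sharp$ is the conjunction of $W_P$ and of the universal closures of
\begin{align*}
W_G&\imp G & W_{R\wedge R'}&\imp W_R\wedge W_{R'} & W_{\exists x.R}&\imp\exists x.\,W_R\\
W_C&\imp C & W_{R\vee R'}&\imp W_R\vee W_{R'} & W_{\forall x.R}&\imp W_R\\
&& W_{G\imp R}\wedge G&\imp W_R .
\end{align*}
We write $P^\sharp[\bar G]$ for the result of substituting geometric formulas $G_R$ for the symbols $W_R$.
\end{definition}

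By induction on $P$, we have $\vdash_i P^\sharp\imp P$. Conversely, if $P$ holds, then interpreting each $W_R$ by $R$ satisfies $P^\sharp$. The sentences $P^\sharp$ and $P^\sharp[\bar G]$ are both positive sentences and Barr sentences.

\begin{theorem}[Characterization]
\label{thm:char}
For positive sentences $P$ and $Q$, the following are equivalent.
\begin{enumerate}
\item $\vdash_i P\imp Q$.
\item There are geometric formulas $\bar G$, in the signature of $P^\sharp$ extended with trees, such that
\[
\vdash_c \Tree\wedge P^\sharp\imp Q^\sharp[\bar G].
\]
\end{enumerate}
\end{theorem}

Informally, condition 2 says that witnesses for $Q$ can be found by a search through finitely many positive facts about the structure and the witnesses for $P$. The correctness of this search may be proved by any means available in $\vdash_c$.

\begin{proof}[Proof that 2 implies 1]
The displayed sentence is a Barr sentence, so it is provable in $\vdash_i$ by Theorem~\ref{thm:main}. Argue constructively in a structure satisfying $P$. Interpret the new sort by the set of finite trees, and each symbol $W_R$ of $P^\sharp$ by $R$. We obtain $Q^\sharp[\bar G]$, hence $Q$. We conclude by Fact~\ref{fact:tripos}.
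\end{proof}

\subsection{Back to Classical Logic}

For the other direction we use Friedman's slash~\cite{F73}, in its gluing form~\cite{SS}, relative to the positive diagram of a structure.

\begin{proof}[Proof that 1 implies 2]
Fix a derivation of $P^\sharp\imp Q$ in $\vdash_i$. Fix also purely logical derivations showing that each fixed point in $P$ and $Q$ is closed under its rule, and that each predicate $\Null$ is downward closed. Let $\mathcal S$ be a finite set of types, closed under components, that contains the types in these derivations and the types $s\to o$ for all sorts $s$ of $\Sigma$. Below, all terms and their subterms have types in $\mathcal S$. This bound allows the argument to be carried out in $\vdash_c$.

We reason in $\vdash_c$ about a structure $\A$ satisfying $\Tree\wedge P^\sharp$. Add a constant $c_a$ for every element $a$ of a sort of $\Sigma$. The \emph{diagram} consists of the true sentences $R(c_{\bar a})$, for the relation symbols $R$ in the signature of $P^\sharp$, and of the equations $f(c_{\bar a})=c_{f(\bar a)}$. Call a sentence \emph{provable} if it has an intuitionistic derivation from Peano's axioms, $P^\sharp$ and the diagram. For each node $R$ of $Q$, let
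\[
G_R(\bar a) \;:=\; \text{``$R(c_{\bar a})$ is provable''.}
\]
This formula is geometric. Derivations are coded by trees, with $c_a$ coded by $\leaf(a)$, and their correctness has a finitary inductive definition. That definition only tests equations and atomic facts about $\A$, and only positively. Negative side conditions concern variables, which we code by trees built from $\nil$ and pairing alone. Inequality of such trees is itself inductively definable.

\emph{The slash.} Let $T_\sigma$ be the set of closed terms of type $\sigma$, modulo $\beta$-conversion and the equations of the diagram. Provability respects this congruence. Define sets $E_\sigma$ with maps $|\cdot|:E_\sigma\to T_\sigma$.
\begin{itemize}
\item For a sort $s$, $E_s$ is its interpretation in $\A$, and $|a|=c_a$.
\item $E_o$ consists of the pairs $(\psi,b)\in T_o\times\{0,1\}$ such that $\psi$ is provable if $b=1$.
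\item $E_{\sigma\to\tau}$ consists of the pairs $(t,f)$ with $t\in T_{\sigma\to\tau}$, $f:E_\sigma\to E_\tau$ and $|f(d)|=t\,|d|$ for all $d$.
\end{itemize}
In the last two cases, $|\cdot|$ is the first projection. A term $t$ under an environment $\rho$ denotes an element lying over $t[|\rho|]$. Abstraction and application act on second components as usual, and function symbols act as in $\A$.

A formula is \emph{slashed} if its second component is $1$. This is determined as follows. A relation symbol has its meaning in $\A$, and equality is identity. The symbols $\top,\bot,\wedge,\vee,\exists$ have their classical truth conditions. An implication or a universal formula is slashed when it satisfies its classical truth condition and is provable.

This interpretation respects $\beta$-conversion, and slashed formulas are provable. By induction on logical derivations, consequences of slashed formulas are slashed. In the introduction rules for $\imp$ and $\forall$, the required proof is obtained by substituting $|\rho|$ into the derivation. We will also use the following observation: a provable formula $\forall\bar x.\ \psi\imp\chi$ is slashed as soon as $\chi$ is slashed at all values where $\psi$ is.

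\emph{Claim 1: a geometric formula is slashed if and only if it is true.} We use induction, reading each predicate variable as the set of tuples where it is slashed. Only $\mu X\bar x.\,\theta$ needs attention. Let $L$ be its true extension, and $L'$ the set where it is slashed. Its closure under $\theta$ is a logical theorem, hence slashed. By the induction hypothesis $L'$ is closed, so $L\subseteq L'$. Conversely, there is a predicate $\ell$ with $|\ell|=\lambda\bar x.\top$ that is slashed exactly on $L$. The formula $\forall\bar x.\ \theta(\ell,\bar x)\imp\ell\bar x$ is trivially provable, and is slashed by the induction hypothesis. Instantiating the definition of $\mu$ with $\ell$ gives $L'\subseteq L$.

\emph{Claim 2: a cover formula is slashed if and only if it is true and provable.} From left to right, take $\ell$ as above, for the true extension $L$ of $\Null$. By Claim~1, if the body of the rule is slashed for $\ell$ at $a$, then it is true for $L$ at $a$. So the closure of $\ell$ is slashed, and we conclude as before.

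From right to left, we show by induction on the true predicate $\Null$ that $\Null(a)$ is slashed if it is provable. Let $b,k$ be the witnesses of the induction step. By downward closure, the formula
\[
\forall c,d.\ \big(c\le a\wedge c\le d\wedge\mem(k,d)\big)\imp\Null(c)
\]
is provable. Whenever its antecedent is slashed, that antecedent is true and provable. Then $\Null(c)$ is provable, and slashed by the induction hypothesis. So the displayed formula is slashed. By Claim~1 the body of the rule is slashed, and therefore so is $\Null(a)$.

\emph{Conclusion.} The diagram is slashed. Peano's axioms are slashed, the induction axiom by induction on $\N$. The conjuncts of $P^\sharp$ are slashed by the two claims. For $W_C\imp C$, note that a true instance of $W_C$ belongs to the diagram, so the corresponding instance of $C$ is both true and provable. It follows that every provable sentence is slashed.

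We can now check $Q^\sharp[\bar G]$. The sentence $Q$ is provable. The clauses for geometric and cover formulas follow from the claims. A provable disjunction is slashed, so one disjunct is slashed, hence provable. The same argument applies to $\exists$. The clauses for $\wedge$ and $\forall$ are elimination rules. Finally, if $G\imp R$ is provable and $G$ is true, then $G$ is slashed, so $G$ and $R$ are provable.
\end{proof}

\section{Set Theory and Applications}
\label{sec:set}

Let IZF be intuitionistic Zermelo--Fraenkel set theory, with Collection. It contains all the constructive arguments above. Grayson~\cite{Gr} showed that, provably in IZF, each axiom of IZF has value $1$ in the model $V^B$ over any complete Heyting algebra $B$. When $B$ is Boolean, $V^B$ therefore satisfies ZF. Its natural numbers are given by $\N$ and its subsets of $\omega$ by the maps $\N\to B$, as in Fact~\ref{fact:bool}.

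\subsection{From ZFC to IZF}

In the next theorem, sorts may be arbitrary sets.

\begin{theorem}
\label{thm:set}
If ZFC proves that a Barr sentence holds in every structure, then so does IZF.
\end{theorem}

\begin{proof}
Let $\varphi$ be the sentence. In ZF, a structure whose sorts are subsets of $\omega$ is coded by some $x\subseteq\omega$, and lies in the inner model $L[x]$ of ZFC. So it satisfies $\varphi$ there. Least fixed points are computed by iteration along the ordinals. By induction on formulas, $\varphi$ therefore has the same truth value in $L[x]$ and in the universe.

Thus ZF proves that all structures on subsets of $\omega$ satisfy $\varphi$. This is a sentence of second-order arithmetic. It has value $1$ in $V^B$, and hence in the $B$-valued sets. We use it in place of Lemma~\ref{lem:choice} in the proof of Theorem~\ref{thm:main}, where each sort of $\check\A$ was shown to inject into $\check\N$.
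\end{proof}

\subsection{Infinitary Geometric Theories}

Consider one inhabited sort of individuals, and an arbitrary set of finitary relation symbols including equality. Equality between symbols need not be decidable. A \emph{geometric theory} $T$ is a set-indexed family of axioms
\[
\delta_i(\bar x)\ \vdash\ \bigvee_{j\in J_i}\exists\bar y.\ \delta_{ij}(\bar x,\bar y),
\]
where each $J_i$ is a set and each $\delta$ is a finite conjunction of atoms, which we identify with a list. Each axiom is used as an infinitary rule:
\[
\frac{\Gamma\vdash\delta_i(\bar t)\qquad
\Gamma,\ \exists\bar y.\,\delta_{ij}(\bar t,\bar y)\vdash\psi\quad(j\in J_i)}{\Gamma\vdash\psi}.
\]
Geometric logic $\vdash^T_g$ consists of these rules and the first-order rules for $\top,\wedge,\exists,=$. We write $\vdash_c^T$ for $\vdash_c$ extended with the same rules. There $\Gamma$, $\psi$ and $\bar t$ may be higher-order and may contain $\varepsilon$. Any geometric formula can be named by a new relation symbol, so it is enough to consider sequents with an atomic conclusion.

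\begin{theorem}[Barr's theorem with choice]
\label{thm:inf}
IZF proves the following. For every geometric theory $T$, finite conjunction of atoms $\delta$ and atom $\alpha$, if $\delta\vdash^T_c\alpha$ then $\delta\vdash^T_g\alpha$.
\end{theorem}

\begin{proof}
Add reflexivity and the congruence axioms for all relation symbols to $T$. They are derivable in both systems. Let $S$ be the set of finite lists of atoms over the variables $x_0,x_1,\dots$, with $a\le b$ when every member of $b$ is a member of $a$. For each axiom $i$ and tuple of variables $\bar z$, cover $\delta_i(\bar z)$ by the lists $\delta_{ij}(\bar z,\bar w)$, where $j\in J_i$ and $\bar w$ is any tuple of variables. Cover the list $\langle\alpha\rangle$ by the empty family.

By induction, $\Null(a)$ implies $a\vdash^T_g\alpha$. For the last cover, $\alpha$ is a member of $a$. For the cover given by $i$ and $\bar z$, apply the induction hypothesis to $a$ extended with $\delta_{ij}(\bar z,\bar w)$, where $\bar w$ are the first fresh variables. Then use $\exists$-elimination and the rule for axiom $i$. So it suffices to prove $\Null(\delta)$.

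Apply Lemma~\ref{lem:generic} with $a_0=\delta$, taking for $A$ the set of relation symbols. Give each atom $\beta$ the value $F(\langle\beta\rangle)$. By the definition of $F$, the value $F(a)$ is the meet of the values of the members of $a$. Lemma~\ref{lem:generic}(b) yields $F(\langle\alpha\rangle)=0$ and
\begin{equation}
\label{eq:ax}
F(\delta_i(\bar z))\le\bigvee_{j\in J_i}\bigvee_{\bar w}F(\delta_{ij}(\bar z,\bar w)).
\end{equation}
In $V^B$, we thus obtain a structure on a quotient of $\omega$. Under the assignment sending each variable to its class, $\delta$ is true and $\alpha$ is false.

Using the enumeration $g$ from the proof of Lemma~\ref{lem:generic}, put
\[
\den{(n,\bar z)\in x}=\bigvee_R g(n,R)\wedge F(\langle R(\bar z)\rangle),
\]
where $R$ ranges over the symbols of the appropriate arity. This codes a subset of $\omega$ in $V^B$. With value $1$, each relation of the structure is a section of $x$, and so lies in $L[x]$. Inside $L[x]$, take the full type hierarchy over the structure and $\omega$, and interpret $\varepsilon$ using the canonical well-order.

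By induction on $\vdash^T_c$, every derivable sequent is valid in this hierarchy with value $1$. The finitary rules are sound as usual. For an infinitary rule, the terms $\bar t$ denote the classes of some variables $\bar z$, and we apply~\eqref{eq:ax} and the induction hypothesis for each $j$. From $\delta\vdash_c^T\alpha$ we obtain $1=F(\delta)\le F(\langle\alpha\rangle)=0$. Lemma~\ref{lem:generic}(d) gives $\Null(\delta)$.
\end{proof}

\subsection{Two Applications}

Let $U$ be a property of finite lists over a set $Y$ that is preserved by extension. We say that $U$ is an \emph{inductive bar} if the empty list belongs to the least set that contains $U$ and contains a list whenever it contains all its one-element extensions. When $Y$ and $U$ are geometric, Examples~\ref{ex:bar} and~\ref{ex:tree} express this by a cover formula. In ZFC, it is equivalent to saying that every infinite sequence has an initial segment in $U$.

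\paragraph{Graph minors.} A relation $\preceq$ on $Y$ is \emph{almost full}~\cite{VCW} if ``$y_i\preceq y_j$ for some $i<j$'' is an inductive bar. Let $(Y,\preceq)$ be a preorder. A \emph{labelled graph} is a graph on $\{0,\dots,n-1\}$, given by a list of edges, with a label in $Y$ at each vertex. It is a \emph{labelled minor} of another if it is a minor through a model in which the branch set of each vertex contains a vertex with a label at least as large.

\begin{corollary}
IZF proves that, for every almost full preorder $Y$, the labelled minor relation on graphs labelled in $Y$ is almost full.
\end{corollary}

\begin{proof}
In ZFC, this says that finite graphs with labels in a well-quasi-order are well-quasi-ordered by labelled minors, which is a theorem of Robertson and Seymour~\cite{RS}. Labelled graphs form a geometric set of trees. The labelled minor relation is geometric, since it asks for a finite model and for finitely many comparisons of labels. So the statement has the form $P\imp C$, where $P$ is the conjunction of $\Tree$, the preorder axioms and a cover formula. Apply Theorem~\ref{thm:set}.
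\end{proof}

\paragraph{Noetherian rings.} A commutative ring is \emph{inductively Noetherian}~\cite{CP} if ``some entry lies in the ideal generated by the earlier ones'' is an inductive bar.

\begin{corollary}
IZF proves that, if $\mathfrak a$ is an ideal of an inductively Noetherian commutative ring and $x\in\mathfrak a^n$ for all $n$, then $x=ax$ for some $a\in\mathfrak a$.
\end{corollary}

\begin{proof}
In ZFC, this is Krull's intersection theorem~\cite[Theorem 10.17]{AM}. Treat $\mathfrak a$ as a relation symbol. The relation $x\in\mathfrak a^n$ is geometric: it is the least one that holds when $n=0$ or $x=0$, is closed under sums, and passes from $(n,y)$ to $(n+1,ay)$ for $a\in\mathfrak a$. The hypotheses are positive and the conclusion is geometric, so Theorem~\ref{thm:set} applies.
\end{proof}

The preorder and the equality of the ring need not be decidable, and $\mathfrak a$ need not be finitely generated. By Theorem~\ref{thm:main}, any formalization of the classical theorems in $\vdash_c$ yields these results in $\vdash_i$ as well.

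\section{Conclusion}

For Barr sentences, a proof in the logic of \textsc{HOL Light} yields a proof of the same statement in intuitionistic higher-order logic with natural numbers. This covers termination statements for geometric relations, in the form required for recursion. For implications between positive sentences, the only obstacle to such an import is the absence of provably correct geometric witnesses.

\paragraph{Future work.} The proof of Theorem~\ref{thm:main} describes an effective transformation of derivations. We have neither implemented it nor bounded the size of its output. An implementation in \textsc{Dedukti} would complement the tool of~\cite{T1}.

\paragraph{Related work.} The closest result is due to Rathjen~\cite{R16}, who treats first-order infinitary logic constructively, and eliminates choice in a classical metatheory by combining forcing with relative constructibility. That combination underlies our proofs too. We carry it out in an intuitionistic metatheory, within higher-order logic, and with inductive predicates in both hypotheses and conclusions.

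Replacing falsity by the goal is the idea of Friedman~\cite{F78} and Dragalin, and Leivant~\cite{Le} studied first-order classes to which it applies. Coquand and Hofmann~\cite{CH} combined it with forcing, and Coquand~\cite{Co} used generic points to extract inductive proofs from classical combinatorial arguments. Generic enumerations appear in Joyal and Tierney~\cite{JT}, and Blechschmidt and Schuster~\cite{BS} use them to obtain maximal ideals. Brown and Rizkallah~\cite{BR13} eliminate extensionality and excluded middle, but not choice, while modifying the statement. Veldman~\cite{Ve} gave a direct intuitionistic proof of Kruskal's theorem without decidability assumptions.

Theorem~\ref{thm:char} is related to the correspondences between intuitionistic and uniform provability in subsystems of second-order arithmetic~\cite{HM,Fu}. The constructivization procedures of Cauderlier~\cite{Ca} and Gilbert~\cite{Gi} keep the statement, but may fail. Theorem~\ref{thm:main} gives a syntactic condition under which constructivization is always possible.

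\end{document}
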